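\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.3truecm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\s}{\mathbb{S}}
\renewcommand{\O}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Amax}{\mathcal{A}_{\max}}
\newcommand{\Amin}{\mathcal{A}_{\min}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}

\title{On the set of exponents for which an optimal anisotropy exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
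Let $\lambda_H(\O)$ and $T_H(\O)$ be the first eigenvalue and the torsional rigidity of the energy $\frac12\int_\O H^2(\nabla u)\,dx$ on a bounded domain $\O\subset\R^d$, $d\ge2$. Buttazzo and Fernandes Horta proved that, among normalized seminorms $H$, the functional
\[F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O)\]
has a maximizer for small $q>0$ and a minimizer for large $q$, and they asked about the remaining exponents. We show that, without assumptions on the boundary, nothing more is true apart from measurability. Two subsets of $(0,\infty)$ are the sets of exponents for which, on some bounded domain, the maximum and the minimum are attained if and only if both are Suslin sets, the first contains all small exponents and the second contains all large ones. We also prove that the maximum is attained for every $q$ if the boundary is locally a continuous graph, whereas on a smooth planar domain the minimum may fail to be attained throughout any given bounded range of exponents.
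\end{abstract}

\maketitle

\textbf{Keywords:} Spectral optimization, anisotropic energies, torsional rigidity, nonexistence of optimizers, Suslin sets.

\textbf{2020 Mathematics Subject Classification:} 49J45, 49J20, 35P15, 28A05.

\section{Introduction}

This paper deals with the existence of optimal anisotropies for the energies
\[E_H(u)=\frac12\int_\O H^2(\nabla u)\,dx,\qquad u\in H^1_0(\O).\]
Here $\O$ is a bounded domain (a nonempty connected open set) of $\R^d$, $d\ge2$, and $H$ is a seminorm. The corresponding {\it first eigenvalue} and {\it torsional rigidity} are
\[
\lambda_H(\O)=\inf_{u\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O H^2(\nabla u)\,dx}{\int_\O u^2\,dx},\qquad
T_H(\O)=\sup_{u\in H^1_0(\O)\setminus\{0\}}\frac{\left(\int_\O u\,dx\right)^2}{\int_\O H^2(\nabla u)\,dx}.
\]
We denote by $\|\cdot\|$ the uniform norm on the Euclidean unit sphere, and by $\s$ the compact set of seminorms with $\|H\|=1$. In \cite{BH}, Buttazzo and Fernandes Horta introduced, for $q>0$, the problems
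\[
M_q(\O)=\sup_{H\in\s}F_{q,\O}(H),\qquad m_q(\O)=\inf_{H\in\s}F_{q,\O}(H),\qquad\text{where }F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O).
\]
The first factor is upper semicontinuous in $H$ and the second is lower semicontinuous, so the direct method applies to neither problem. Our goal is to determine the possible sets
\[
\Amax(\O)=\{q>0: M_q(\O)\text{ is attained}\},\qquad\Amin(\O)=\{q>0: m_q(\O)\text{ is attained}\}.
\]

The eigenvalue alone was studied in the plane by Fernandes Horta and Montenegro \cite{HM} (see \cite{HHM} for asymmetric seminorms): its infimum is attained exactly when the length of the longest chord, as a function of the direction, has a maximum. For $q>0$, Theorems 4.2 and 4.3 of \cite{BH} state that, on every bounded domain, $\Amax(\O)$ contains all small exponents and $\Amin(\O)$ contains all large ones. Three questions on existence are left open in \cite[Section 6]{BH}: whether the minimum can fail to exist for small $q$, whether the maximum always exists for large $q$, and under which conditions on $\O$ the two factors are continuous on the whole class of seminorms.

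Our main result, Theorem \ref{main}, is a complete description of the pairs $(\Amax(\O),\Amin(\O))$ in every dimension $d\ge2$. The two sets are Suslin (analytic) sets, they obey the two theorems just quoted, and {\it they are subject to no other restriction}. For instance, for each $\eps>0$ there is a bounded domain with
\[\Amax(\O)=(0,\eps]\qquad\text{and}\qquad\Amin(\O)=[1/\eps,\infty),\]
which settles the first two questions. There is also a bounded domain on which, for $q\in[1,2]$, a maximizer exists exactly when $q$ is rational and a minimizer exists exactly when $q$ is irrational, and there is one for which neither set is Borel.

These domains are obtained by adding, infinitely many times, bundles of thin parallel needles. A bundle has a noticeable effect only on the seminorms close to $|\langle\cdot,\omega\rangle|$, where $\omega$ is its direction. The idea comes from the Venetian blind constructions of sets with prescribed projections, due to Talagrand \cite{T} and Falconer \cite{F}. Here we have to control two variational quantities exactly, and for all seminorms. We also recall that non-Borel sets arise in a different attainment problem, that of norm-attaining functionals on Banach spaces (Kaufman \cite{Ka}).

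We then examine how much regularity restores existence, and find that the two problems behave differently. By Theorem \ref{cont}, the torsion is continuous on $\s$, and the maximum is attained for every $q$, if $\O$ has continuous boundary or is a planar domain with at most countably many holes. On strictly star-shaped domains, in particular on convex ones, the eigenvalue is continuous too. In \cite[Section 3]{BH} continuity was obtained for convex domains (for the torsion, also for $C^1$ domains), provided that $d=2$, or the seminorms are quadratic, or their kernels have a fixed dimension. On the other hand, smoothness does not help the minimization problem: for every $\bar q>0$, Theorem \ref{smooth} gives a simply connected planar $C^\infty$ domain with no minimizer for any $q\le\bar q$.

The last section contains some comments and open questions.

\section{Preliminary results}

We write $\E$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ centered at $0$, and $H_\omega(\xi)=|\langle\xi,\omega\rangle|$ for a unit vector $\omega$. Every $H\in\s$ is the support function of the symmetric compact convex set
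\[K_H=\{v\in\R^d: |\langle\xi,v\rangle|\le H(\xi)\text{ for every }\xi\},\]
which lies in $\overline B_1$ and contains a unit vector. Inequalities, upper limits and semicontinuity in $\R^2$ are understood componentwise. In particular, $p<z$ means $p_1<z_1$ and $p_2<z_2$. We put $\one=(1,1)$.

\begin{defi}
For a nonempty bounded open set $U$ and $H\in\s$ we set
\[\Phi_U(H)=\big(-\log\lambda_H(U),\ \log T_H(U)\big).\]
Thus $\log F_{q,U}=\psi_q\circ\Phi_U$, where $\psi_q(p)=qp_2-p_1$.
\end{defi}

Test functions may be taken in $C_c^\infty(U)$. Hence $\Phi_U(H)$ increases with $U$, passes to the limit along bounded increasing unions, and is lower semicontinuous in $H$. It is continuous at every norm $H$, because nearby seminorms lie between $(1-\eps)H$ and $(1+\eps)H$.

A {\it chord} of a bounded open or compact set $A$ is a connected component of the intersection of $A$ with a line. Let $\ell_A(x,\omega)$ be the length of the chord through $x\in A$ parallel to $\omega$, and let
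\[L_\omega(A)=\sup_{x\in A}\ell_A(x,\omega),\qquad J_\omega(A)=\frac1{12}\int_A\ell_A^2(x,\omega)\,dx.\]
We recall (see \cite[Propositions 2.2 and 2.3]{BH}) that
\begin{equation}\label{slice}
\lambda_{H_\omega}(U)=\frac{\pi^2}{L_\omega^2(U)},\qquad T_{H_\omega}(U)=J_\omega(U).
\end{equation}
No regularity is needed here. In each formula one inequality is obtained chord by chord. The other follows by exhausting $U$ with finite unions of dyadic cubes having an edge parallel to $\omega$, and using product test functions on each column of consecutive cubes.

If $\omega\in K_H$ is a unit vector, then $\Phi_U(\E)\le\Phi_U(H)\le\Phi_U(H_\omega)$, so $\Phi_U$ is bounded. Moreover, if $v\in K_H\setminus\{0\}$ and $I$ is a chord of $U$ parallel to $v$ of length at most $\tau|v|$, then
\begin{equation}\label{poinc}
\int_Iu^2\le\frac{\tau^2}{\pi^2}\int_IH^2(\nabla u)\qquad\text{for every }u\in C_c^\infty(U).
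\end{equation}

\begin{lema}\label{gap}
For every nonempty bounded open set $U$ there are $\gamma>0$ and an open set $\U\subset\s$, containing all the elements of $\s$ which are not norms, such that $\Phi_U>\Phi_U(\E)+2\gamma\one$ on $\U$.
\end{lema}

\begin{proof}
If $H(\omega)=0$ and $|\omega|=1$, then $H^2+H_\omega^2\le\E^2$. Hence $\lambda_H+\lambda_{H_\omega}\le\lambda_\E$ and $T_H^{-1}+T_{H_\omega}^{-1}\le T_\E^{-1}$. By \eqref{slice}, $\lambda_{H_\omega}$ and $T_{H_\omega}^{-1}$ are bounded below by a positive constant independent of $\omega$. This gives $\gamma$, and lower semicontinuity gives $\U$.
\end{proof}

A nonempty subset of $\R^n$ is a {\it Suslin set} if it is a continuous image of the complete separable metric space $\N^\N$. Projections of Borel subsets of products of such metric spaces are Suslin sets, the class is stable under continuous images and finite unions, and every interval contains Suslin sets which are not Borel (see \cite[Section 14]{Ke}). The second assertion below is the content of \cite[Theorems 4.2 and 4.3]{BH}; we include the short argument because it is used again later.

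\begin{propo}\label{nec}
For every bounded domain $\O$, the sets $\Amax(\O)$ and $\Amin(\O)$ are Suslin. The first contains all sufficiently small $q>0$, and the second all sufficiently large $q$.
\end{propo}

\begin{proof}
Since $\Phi_\O$ is bounded, $M_q(\O)$ is continuous in $q$. Hence $\{(q,H):F_{q,\O}(H)=M_q(\O)\}$ is a Borel set, and $\Amax(\O)$ is its projection. The same applies to $\Amin(\O)$. By Lemma \ref{gap}, for some constant $c$,
\[2\gamma q-c\le\log F_{q,\O}(H)-\log F_{q,\O}(\E)\le cq-2\gamma\qquad\text{for }H\in\U.\]
So $\U$ can be discarded when maximizing with $q$ small or minimizing with $q$ large, and $F_{q,\O}$ is continuous on the compact set of norms $\s\setminus\U$.
\end{proof}

\section{Continuity properties}

Upper bounds for $\Phi$ are conveniently expressed through compact sets.

\begin{defi}
For a compact set $C$ with nonempty interior we set $\Phi^*_C=\lim_{r\downarrow0}\Phi_{C+B_r}$.
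\end{defi}

Clearly $\Phi_{\inte C}\le\Phi_C^*$. A limit of segments contained in $C+B_r$, with $r\to0$, is contained in $C$. Therefore \eqref{slice} and dominated convergence give
\begin{equation}\label{slicestar}
\Phi_C^*(H_\omega)=\Big(2\log\frac{L_\omega(C)}{\pi},\ \log J_\omega(C)\Big).
\end{equation}
If $U\subset C$ is open, then
\begin{equation}\label{star}
tC\subset U\text{ for every }t\in(0,1)\quad\Longrightarrow\quad\Phi^*_C=\Phi_U,
\end{equation}
because $t^{-1}U$ is a neighborhood of $C$ and $\Phi_{t^{-1}U}=\Phi_U+(2,d+2)\log(1/t)$.

The next lemma says that a small change of the seminorm is compensated by a small enlargement of the set. For the eigenvalue we use the classical convexity inequality for gradients (compare \cite[Theorem 7.8]{LL}).

\begin{lema}\label{moll}
There is a constant $c_d$ such that, for every nonempty bounded open set $U$, every $r>0$ and all $G,H\in\s$,
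\[\Phi_U(G)\le\Phi_{U+B_r}(H)+2\log\Big(1+c_d\frac{\diam U}{r}\|G-H\|\Big)\one.\]
\end{lema}

\begin{proof}
Take $\varphi\in C_c^\infty(B_r)$ with $\|\varphi\|_2=1$ and $2\|\nabla\varphi\|_2\le c_d/r$. For $u\in C_c^\infty(U)$ let
\[w_1=(u^2*\varphi^2)^{1/2},\qquad w_2=u*\varphi^2.\]
These are Lipschitz functions with compact support in $U+B_r$, and $\|w_1\|_2=\|u\|_2$, $\int w_2=\int u$. From
$w_1\nabla w_1=(u\nabla u)*\varphi^2=u^2*(\varphi\nabla\varphi)$
and the Cauchy--Schwarz inequality we get, almost everywhere,
\[G^2(\nabla w_1)\le G^2(\nabla u)*\varphi^2,\qquad|\nabla w_1|^2\le u^2*|\nabla\varphi|^2.\]
Using Jensen's and Young's inequalities for $w_2$, we obtain for $i=1,2$
\[\|G(\nabla w_i)\|_2\le\|G(\nabla u)\|_2,\qquad\|\nabla w_i\|_2\le\frac{c_d}r\|u\|_2\le c_d\frac{\diam U}r\|G(\nabla u)\|_2,\]
where the last step uses \eqref{poinc}. Since $H\le G+\|G-H\|\,\E$, the conclusion follows by testing $\lambda_H$ with $w_1$ and $T_H$ with $w_2$.
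\end{proof}

We now show that a part of the set is negligible when its chords are short in one direction controlled by the seminorm.

\begin{lema}\label{short}
Let $C$ be a compact set with nonempty interior, let $H_k\to H$ in $\s$ and let $\delta_k\to0^+$.
\begin{itemize}
\item[(i)] Let $U_k$ be uniformly bounded nonempty open sets and let $v_k\in K_{H_k}$ with $\inf_k|v_k|>0$. If every segment parallel to $v_k$ and contained in $U_k\setminus(C+B_{\delta_k})$ has length at most $\delta_k$, then $\limsup_k\Phi_{U_k}(H_k)\le\Phi^*_C(H)$.
\item[(ii)] If $C_k\subset C+B_{\delta_k}$ are compact sets with nonempty interior, then $\limsup_k\Phi^*_{C_k}(H_k)\le\Phi^*_C(H)$. In particular, $\Phi_C^*$ is upper semicontinuous.
\end{itemize}
\end{lema}

\begin{proof}
Fix $r>0$, set $U=C+B_{2r}$, and take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, $|\nabla\chi|\le2/r$ and $\chi=1$ on $C+B_r$. When $2\delta_k<r$, every chord of $U_k$ parallel to $v_k$ which has a point outside $C+B_r$ has length at most $\delta_k$. Hence, if $u\in C_c^\infty(U_k)$ and $\|H_k(\nabla u)\|_2=1$, inequality \eqref{poinc} bounds the $L^2$ norm of $u$ outside $C+B_r$ by $\eps_k=\delta_k/(\pi|v_k|)$. Thus $\|u-\chi u\|_2\le\eps_k$ and $\|H_k(\nabla(\chi u))\|_2\le1+2\eps_k/r$, which gives
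\[\begin{split}
\lambda_{H_k}(U_k)^{-1/2}&\le(1+2\eps_k/r)\,\lambda_{H_k}(U)^{-1/2}+\eps_k,\\
T_{H_k}(U_k)^{1/2}&\le(1+2\eps_k/r)\,T_{H_k}(U)^{1/2}+\eps_k|U_k|^{1/2}.
\end{split}\]
By Lemma \ref{moll}, $\limsup_k\Phi_{U_k}(H_k)\le\Phi_{C+B_{3r}}(H)$, and (i) follows as $r\to0$. For (ii), apply (i) to $U_k=C+B_{2\delta_k}$, with unit vectors $v_k$ and with $2\delta_k$ in place of $\delta_k$.
\end{proof}

We say that $\O$ is {\it strictly star-shaped} if, after a translation, $t\overline\O\subset\O$ for every $t\in(0,1)$. Convex domains have this property. We say that $\O$ has {\it continuous boundary} if, near each boundary point and in suitable coordinates, it is the strict subgraph of a continuous function.

\begin{teor}\label{cont}
Let $\O\subset\R^d$ be a bounded domain.
\begin{itemize}
\item[(i)] If $\O$ is strictly star-shaped, then $\lambda_H(\O)$ and $T_H(\O)$ are continuous on $\s$, and $\Amax(\O)=\Amin(\O)=(0,\infty)$.
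\item[(ii)] If $\O$ has continuous boundary, or if $d=2$ and at most countably many components of $\R^2\setminus\O$ are single points, then $T_H(\O)$ is continuous on $\s$, and $\Amax(\O)=(0,\infty)$.
\end{itemize}
\end{teor}

\begin{proof}
In case (i) we have $\Phi_\O=\Phi^*_{\overline\O}$ by \eqref{star}, and this function is both lower and upper semicontinuous. In case (ii) it suffices to prove that the torsion is upper semicontinuous, since then so is $F_{q,\O}$.

Assume that $\O$ has continuous boundary. By Lemma \ref{short}(ii), it is enough to show that $T^*:=\lim_kT_H(\overline\O+B_{1/k})\le T_H(\O)$ for each $H\in\s$. Let $X$ be the Hilbert space of the functions in $L^2(\R^d)$ whose derivatives along $(\ker H)^\perp$ are in $L^2$. The quantity $H(\nabla u)$ involves only these derivatives, and $\|u\|_2+\|H(\nabla u)\|_2$ is an equivalent norm on $X$. Take $u_k\in C_c^\infty(\overline\O+B_{1/k})$ with $\|H(\nabla u_k)\|_2=1$ and $(\int u_k)^2\to T^*$. A subsequence converges weakly in $X$ to a function $u$ supported in $\overline\O$, with $\|H(\nabla u)\|_2\le1$ and $(\int u)^2=T^*$. We split $u$ by a smooth partition of unity, translate each boundary piece slightly into $\O$ along the vertical direction of its chart, and mollify. This approximates $u$ in $X$ by functions of $C_c^\infty(\O)$, so $T^*\le T_H(\O)$.

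Consider now the planar case, and put $E=\R^2\setminus\O$. Only the seminorms $H_\omega$ have to be examined, so after a rotation let $H_k\to H_{e_1}$. There are unit vectors $\omega_k\in K_{H_k}$ with $\omega_k\to e_1$, and $T_{H_k}(\O)\le J_{\omega_k}(\O)$. We may assume $\omega_k\ne e_1$. By Fatou's lemma it suffices to prove that
\begin{equation}\label{chords}
\limsup_k\ell_\O(z,\omega_k)\le\ell_\O(z,e_1)\qquad\text{for almost every }z=(x,y)\in\O.
\end{equation}
For each nondegenerate compact interval $I$ with rational endpoints, let $Y_I=\{y:I\times\{y\}\subset E\}$. Let $\mathcal Z_I$ be the family of nondegenerate intervals which are projections on the $y$-axis of compact connected subsets of $E\cap(I\times\R)$. We discard the heights of the one-point components of $E$, the points of each $Y_I$ which are not density points of $Y_I$, and the countably many points which belong to an interval of some $\mathcal Z_I$ but are interior to no interval of that family. The discarded heights form a null set.

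Let $z=(x,y)\in\O$ with $y$ not discarded, and let $(\bar x,y)$ be an endpoint of the horizontal chord through $z$. Its component in $E$ is not a point. By the boundary bumping theorem \cite[Chapter V]{N}, $(\bar x,y)$ belongs to compact connected subsets of $E$ of arbitrarily small positive diameter. Hence there are intervals $I$ as above, contained in arbitrarily small neighborhoods of $\bar x$, such that either $y$ is a density point of $Y_I$, or $y$ is interior to an interval of $\mathcal Z_I$. In both cases the line $z+\R\omega_k$ meets $E\cap(I\times\R)$ for large $k$. In the first case this is because its heights over $I$ fill the interval $y+\theta_k(I-x)$, where $\theta_k\to0$ is its slope. In the second it is because a connected subset of $E\cap(I\times\R)$ has points on both sides of the line. Applying this to both endpoints we get \eqref{chords}.
\end{proof}

\section{On the nonexistence of optimal seminorms}

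This section is devoted to the converse of Proposition \ref{nec}.

\begin{teor}\label{main}
Let $d\ge2$ and $S_+,S_-\subset(0,\infty)$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] There is a bounded domain $\O\subset\R^d$ with $\Amax(\O)=S_+$ and $\Amin(\O)=S_-$.
\item[(ii)] $S_+$ and $S_-$ are Suslin sets, $S_+$ contains all sufficiently small $q>0$, and $S_-$ contains all sufficiently large $q$.
\end{itemize}
\end{teor}

Optimizing $F_{q,\O}$ amounts to optimizing the linear function $\psi_q$ on the planar set $\Phi_\O(\s)$. We shall make this set contain two open discs and meet their boundaries in prescribed subsets. The domain will be an increasing union of polyhedral sets, which we now describe.

We write $x=(x_1,x')\in\R\times\R^{d-1}$, fix two parameters $R,\Lambda\ge5$, and set
\[Q=[-5,5]^d,\qquad D=\{0\}\times[-R,R]^{d-1},\qquad\bar z=\Big(2\log\frac{2\Lambda}\pi,\ \log R\Big).\]
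Let $\Theta$ be the set of unit vectors $\omega$ with $|\omega'|<\omega_1/10$. We consider compact sets $A,N$ such that
\begin{equation}\label{shape}
Q\subset A\subset Q\cup\{x: 2|x'|\le|x_1|\le\Lambda\},\qquad N\subset[-1,1]\times[-R-1,R+1]^{d-1}.
\end{equation}

\begin{defi}
A \textbf{brush} is a set $C=A\cup N$ which contains $D$ and has connected interior, where $A$ and $N$ satisfy \eqref{shape} and are finite unions of compact convex polytopes with nonempty interior, each polytope of $A$ being symmetric about the origin. We associate with it the set
\[\Gamma(C)=\big\{(H,p)\in\s\times\R^2:\ \Phi_{\inte C}(H)\le p\le\Phi_C^*(H)\big\}.\]
\end{defi}

The part $A$ will be used to adjust the eigenvalue, and the part $N$ to adjust the torsion.

\begin{lema}\label{brush}
Let $\omega\in\Theta$. If the compact sets $A,N$ satisfy \eqref{shape}, then $L_\omega(A\cup N)=L_\omega(A)$. If $C$ is a brush, then $\Phi^*_C(H_\omega)=\Phi_{\inte C}(H_\omega)$.
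\end{lema}

\begin{proof}
A chord of $A\cup N$ parallel to $\omega$ and not contained in $A$ has a point with $|x_1|\le1$ and $|x'|>5$. The points of its line with $5<|x_1|\le6$ satisfy $|x'|>4$, so they are not in $A\cup N$. Hence its length is at most $10/\omega_1\le L_\omega(Q)$, which proves the first statement.

For a brush, $tA\subset\inte A$ for $t\in(0,1)$, so $L_\omega(\inte C)\ge L_\omega(A)=L_\omega(C)$. Next, consider the finitely many hyperplanes spanned by the facets of the polytopes. Almost every line parallel to $\omega$ meets them only transversally, at points lying on just one of them. Near such a point $C$ coincides with the empty set, a closed half-space or the whole space. On these lines the chords of $C$ are therefore the closures of the chords of $\inte C$, and $J_\omega(C)=J_\omega(\inte C)$. We conclude by \eqref{slice} and \eqref{slicestar}.
\end{proof}

The basic step of the construction moves the value of $\Phi$ at one seminorm along a segment, while the rest of $\Gamma(C)$ is almost unaffected.

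\begin{lema}\label{move}
Let $C$ be a brush, $\omega\in\Theta$, $a=\Phi_C^*(H_\omega)$ and $a<z\le\bar z$. Let $W\subset\s\times\R^2$ be an open set containing $\Gamma(C)$ and $\{H_\omega\}\times[a,z]$, where $[a,z]$ is the segment joining $a$ and $z$. Then for every $\eps>0$ there is a brush $C'\supset C$ such that
\[\Gamma(C')\subset W,\qquad|\Phi^*_{C'}(H_\omega)-z|<\eps.\]
\end{lema}

\begin{proof}
We first assume that $W$ contains the whole rectangle $\{H_\omega\}\times\{p:a\le p\le z\}$. For $Y\subset\R^{d-1}$ and $h>0$ put
\[Z(Y,h)=\{(0,y)+s\omega:\ y\in Y,\ |s|\le h\}.\]
Let $h=\frac\pi2\exp(z_1/2)$, so that $L_\omega(C)<2h\le2\Lambda$. Let $I=Z(\{0\},h)$ and
\[G_t=C\cup I\cup Z([-t,t]^{d-1},1),\qquad0\le t\le R.\]
The set $A\cap\R\omega$ is a segment centered at $0$ and shorter than $I$. By Lemma \ref{brush}, $L_\omega(G_t)=L_\omega(A\cup I)=2h$. The function $t\mapsto J_\omega(G_t)$ is continuous, since a small change of $t$ affects a set of lines of small measure. Moreover,
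\[J_\omega(G_0)=J_\omega(C)<\exp(z_2)\le R<\tfrac23\,\omega_1(2R)^{d-1}\le J_\omega(G_R).\]
So we can fix $t$ such that $G=G_t$ satisfies $\Phi_G^*(H_\omega)=z$.

We now replace the added part by needles. Let $Y_k$ be the union of the disjoint closed coordinate cubes of side $1/(k+1)$ centered at the points of $k^{-1}\mathbb Z^{d-1}\cap[-t,t]^{d-1}$, let $Y_k^0$ be the cube centered at $0$, and let
\[C_k=\big(A\cup Z(Y_k^0,h)\big)\cup\big(N\cup Z(Y_k,1)\big).\]
For large $k$ the two sets in parentheses satisfy \eqref{shape}. Each new polytope has its center in $D\subset C$, so its interior meets $\inte C$. Hence $C_k$ is a brush.

The set $C_k$ contains $I$, and it contains the section of $G$ by each line parallel to $\omega$ which misses $\{0\}\times([-t,t]^{d-1}\setminus Y_k)$. As $|[-t,t]^{d-1}\setminus Y_k|\to0$, formula \eqref{slicestar} gives $\liminf_k\Phi^*_{C_k}(H_\omega)\ge z$. On the other hand $C_k\subset G+B_{\sqrt d/k}$, so by Lemma \ref{short}(ii)
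\begin{equation}\label{near}
\limsup_k\Phi^*_{C_k}(H_k)\le z\qquad\text{whenever }H_k\to H_\omega.
\end{equation}
In particular $\Phi^*_{C_k}(H_\omega)\to z$. We claim that
\begin{equation}\label{far}
\limsup_k\Phi^*_{C_k}(H_k)\le\Phi_C^*(H)\qquad\text{whenever }H_k\to H\ne H_\omega.
\end{equation}
Indeed, there is a unit vector $\xi\perp\omega$ with $H(\xi)>0$, and so for large $k$ there are $v_k\in K_{H_k}$ with $\langle v_k,\xi\rangle\ge c:=H(\xi)/2$. The set $C_k\setminus C$ lies in finitely many disjoint closed cylinders parallel to $\omega$, whose cross sections have diameter at most $\sqrt d/k$. Choose $r_k\in(0,1/k)$ such that the $r_k$-neighborhoods of the cylinders are disjoint, and let $U_k=C_k+B_{r_k}$. A segment contained in $U_k\setminus(C+B_{r_k})$ lies in only one of these neighborhoods. If it is parallel to $v_k$, its length is at most $\delta_k=(\sqrt d+2)/(ck)$. Since $\delta_k\ge r_k$, Lemma \ref{short}(i) gives \eqref{far}.

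Suppose that, along a subsequence, there are $(H_k,p_k)\in\Gamma(C_k)\setminus W$. We may assume $(H_k,p_k)\to(H,p)\notin W$. By monotonicity and lower semicontinuity, $p\ge\Phi_{\inte C}(H)$. If $H\ne H_\omega$, then \eqref{far} gives $(H,p)\in\Gamma(C)$. If $H=H_\omega$, then \eqref{near} and Lemma \ref{brush} give $a\le p\le z$. In both cases $(H,p)\in W$, a contradiction. Hence $C'=C_k$ has the required properties for large $k$.

In the general case, take $\rho>0$ such that $(H_\omega,p)\in W$ whenever $p$ is at distance less than $\rho$ from $[a,z]$. Choose $m$ with $|z-a|/m<\rho/2$, and apply the previous case successively with the targets $a+\frac im(z-a)$, $i=1,\dots,m$. We use a tolerance smaller than $\eps$, than $\rho/2$ and than both components of $(z-a)/m$. At each step the current value is then strictly smaller than the next target, and the rectangle between them has diameter less than $\rho$, as needed.
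\end{proof}

Iterating the lemma along a tree, we can insert a Suslin set in the range of $\Phi_\O$.

\begin{propo}\label{tree}
Let $C_0$ be a brush such that $\Phi_0:=\Phi_{\inte C_0}=\Phi^*_{C_0}$ on $\s$. Let $P\subset\R^2$ be an open convex set containing $\Phi_0(H_{e_1})$ and a point $z_\emptyset>\Phi_0(H_{e_1})$. Let $\Sigma\subset\R^2$ be a nonempty Suslin set such that
\begin{equation}\label{access}
z_\emptyset<p\le\bar z\quad\text{and}\quad p\in\overline{\{z\in P:z<p\}}\qquad\text{for every }p\in\Sigma.
\end{equation}
Then for every $\eps>0$ there is a bounded domain $\O\supset\inte C_0$ such that every point of $\Sigma$ is of the form $\Phi_\O(H_\omega)$, and every $H\in\s$ satisfies at least one of the conditions
\begin{itemize}
\item[(a)] $|\Phi_\O(H)-\Phi_0(H)|\le\eps$;
\item[(b)] $\|H-H_{e_1}\|\le\eps$ and $\Phi_\O(H)\in P\cup\Sigma$.
\end{itemize}
\end{propo}

\begin{proof}
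We index the construction by the finite sequences $s$ of natural numbers. We write $|s|$ for the length of $s$, and $s^-$ for its parent, obtained by deleting the last term. For $\sigma\in\N^\N$, $\sigma|n$ is its initial segment of length $n$.

{\it Step 1: the targets.} We find points $z_s\in P$, with $z_{s^-}<z_s<\bar z$, such that $z_\sigma=\lim_nz_{\sigma|n}$ ranges exactly over $\Sigma$ as $\sigma$ ranges over $\N^\N$.

Let $\phi:\N^\N\to\Sigma$ be continuous and onto, and let $O_\emptyset=\N^\N$. Suppose that we have a nonempty open set $O_s$ and a point $z_s$ with $z_s<\phi$ on $O_s$. By \eqref{access}, for each $\zeta\in O_s$ there is $z\in P$ such that
\[z_s<z<\phi(\zeta),\qquad|z-\phi(\zeta)|<2^{-|s|}.\]
These inequalities persist, with the same $z$, on an open neighborhood of $\zeta$ of diameter at most $2^{-|s|}$ whose closure lies in $O_s$. Countably many such neighborhoods cover $O_s$. We assign them, with the corresponding points $z$, to the children of $s$, allowing repetitions. For each $\sigma$, completeness shows that the sets $O_{\sigma|n}$ have a common point $\zeta$, and then $z_{\sigma|n}\to\phi(\zeta)$. Every $\zeta$ arises in this way.

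{\it Step 2: the brushes.} The function $\Phi_0$ is continuous. After decreasing $\eps$, we can choose an open ball $\V_\emptyset\subset\s$ centered at $H_{e_1}$, of radius at most $\eps$, such that
\begin{equation}\label{root}
H\in\V_\emptyset,\quad|p-\Phi_0(H)|\le\eps\quad\Longrightarrow\quad p\in P,\quad p<z_\emptyset.
\end{equation}
Set $\omega_\emptyset=e_1$ and $W_0=\{(H,p):|p-\Phi_0(H)|<\eps\}\supset\Gamma(C_0)$. List the nonempty finite sequences as $s_1,s_2,\dots$, with parents before children. At stage $n$, writing $s=s_n$, we construct a brush $C_n\supset C_{n-1}$, a direction $\omega_s\in\Theta$, open neighborhoods $\V_s\subset\W_s$ of $H_{\omega_s}$ in $\s$, and an open set $P_s\subset\R^2$, such that:
\begin{itemize}
\item[(P1)] $\overline{\W_s}\subset\V_{s^-}\setminus\{H_{\omega_{s^-}}\}$, $\diam\W_s\le2^{-|s|}$, and the sets $\overline{\W_s}$ corresponding to different children of one parent are disjoint;
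\item[(P2)] $\overline{P_s}$ is a compact subset of $\{p\in P:p<z_s\}$;
\item[(P3)] $\Gamma(C_n)\subset W_n:=W_{n-1}\cup(\W_s\times P_s)$;
\item[(P4)] $\Phi_{\inte C_n}>z_{s^-}$ on $\V_s$.
\end{itemize}
Only finitely many children of $s^-$ have been treated so far, and their closed neighborhoods avoid $H_{\omega_{s^-}}$. So we obtain (P1) by taking $\omega_s\ne\omega_{s^-}$ close to $\omega_{s^-}$, and $\W_s$ small.

Let $a=\Phi^*_{C_{n-1}}(H_{\omega_s})$. By (P1), if $i<n$ and $H_{\omega_s}\in\W_{s_i}$, then $s_i$ is an initial segment of $s^-$. Since $(H_{\omega_s},a)\in W_{n-1}$, it follows from \eqref{root} and (P2) that $a\in P$ and $a<z_{s^-}$. Put $z=(z_{s^-}+z_s)/2$. The segment $[a,z]$ lies in the open convex set $\{p\in P:p<z_s\}$, so it has a neighborhood $P_s$ satisfying (P2). Lemmas \ref{move} and \ref{brush} provide a brush $C_n$ satisfying (P3) and $\Phi_{\inte C_n}(H_{\omega_s})>z_{s^-}$. Lower semicontinuity gives $\V_s$ satisfying (P4).

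{\it Step 3: the limit.} The set $\O=\bigcup_n\inte C_n$ is connected, it is bounded by \eqref{shape}, and $\Phi_{\inte C_n}$ increases pointwise to $\Phi_\O$. Fix $H\in\s$. By (P1), the nonempty sequences $s$ with $H\in\W_s$ are either finite in number or are all the initial segments of some $\sigma\in\N^\N$.

In the first case, (P3) shows that either (a) holds or $\Phi_\O(H)$ belongs to one of the finitely many corresponding sets $\overline{P_s}\subset P$, and then (b) holds. In the second case, $H\in\V_{\sigma|n}$ for all $n$, so (P4) gives $\Phi_\O(H)\ge z_\sigma$. The opposite inequality follows from \eqref{root}, (P2) and (P3). Thus $\Phi_\O(H)=z_\sigma\in\Sigma$, and (b) holds.

Finally, for each $\sigma$ the seminorms $H_{\omega_{\sigma|n}}$ converge, by (P1), to some $H_\omega$ which belongs to all the sets $\W_{\sigma|n}$. Hence every $z_\sigma$ is of the form $\Phi_\O(H_\omega)$.
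\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{nec}, we only have to show that (ii) implies (i).

{\it Step 1: choice of the parameters.} Let $\gamma$ and $\U$ be given by Lemma \ref{gap} for $\inte Q$. Let $o=\Phi_{\inte Q}(\E)$, and take $b\in\R^2$ with $\Phi_{\inte Q}\le b-\one$ on $\s$. We choose $q_+>0$, then $Y>b_2+2$, and then $R\ge5$, such that
\begin{equation}\label{plus}
(0,q_+]\subset S_+,\qquad q_+(b_2-o_2)<\gamma,\qquad q_+(Y-b_2)>b_1+2-o_1,\qquad\log R\ge Y+1.
\end{equation}
For $\eta\in(0,1)$ the set $C_0=Q\cup([-\eta,\eta]\times[-R,R]^{d-1})$ is a brush, whatever $\Lambda\ge5$ is. By \eqref{star} we have $\Phi_0:=\Phi_{\inte C_0}=\Phi_{C_0}^*$, and also $\Phi_{\inte Q}=\Phi^*_Q$. We claim that, for $\eta$ small,
\begin{equation}\label{base}
\Phi_0(\E)<o+\gamma\one,\qquad\Phi_0(H_{e_1})<b,\qquad\log T_H(\inte C_0)<b_2\quad\text{for all }H\in\s.
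\end{equation}
The first two inequalities follow from Lemma \ref{short}(i), with $C=Q$ and $v_k=e_1$. If the third failed along $\eta_k\to0$ and $H_k\to H$, Lemma \ref{short}(ii) would give $\log J_\omega(Q\cup D)\ge b_2$ for a unit vector $\omega\in K_H$. But almost every line parallel to $\omega$ meets $D$ in at most one point, so $\log J_\omega(Q\cup D)=\log J_\omega(Q)\le b_2-1$.

We fix such an $\eta$, and a number $X>b_1$ larger than the maximum of the first component of $\Phi_0$. We choose $q_->0$, then $X'$, and then $\Lambda\ge5$, such that
\begin{equation}\label{minus}
\begin{gathered}
{}[q_-,\infty)\subset S_-,\qquad q_-\gamma>X-o_1,\\
X'>X+2+q_-(b_2+2-o_2),\qquad2\log\frac{2\Lambda}\pi\ge X'+1.
\end{gathered}
\end{equation}

{\it Step 2: the domain.} Consider the rectangles
\[\Pi_0=[o_1,X]\times[o_2,b_2],\qquad\Pi_1=(o_1+2\gamma,X)\times(o_2+2\gamma,b_2),\]
and the open unit discs $B^+$, $B^-$ centered at $c^+=(b_1+2,Y)$ and $c^-=(X',b_2+2)$. Notice that $\psi_q(c^+)>\psi_q(c^-)$ for every $q>0$. The points
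\[p^\pm(q)=c^\pm\pm\frac{(-1,q)}{\sqrt{1+q^2}}\]
are respectively the only maximum point of $\psi_q$ on $\overline{B^+}$ and its only minimum point on $\overline{B^-}$, and the maps $p^\pm$ are continuous and injective. Let $P$ be the convex hull of $\Pi_1\cup B^+\cup B^-$, and let
\[\Sigma=B^+\cup B^-\cup p^+(S_+)\cup p^-(S_-).\]
Then $P$ is open and $\Sigma$ is a Suslin set. Since $H_{e_1}\in\U$, we have $\Phi_0(H_{e_1})\in\Pi_1$, and we pick $z_\emptyset\in\Pi_1$ with $\Phi_0(H_{e_1})<z_\emptyset<b$. Every $p\in\Sigma$ satisfies $b<p\le\bar z$. Moreover, for small $t>0$,
\[p^+(q)-t(q/2,1)\in B^+,\qquad p^-(q)-t(2q,1)\in B^-.\]
Hence \eqref{access} holds.

We apply Proposition \ref{tree} with $\eps$ so small that $\Phi_0+\eps\one<(X,b_2)$ on $\s$, that $\Phi_0(\E)+\eps\one<o+\gamma\one$, and that $\U$ contains the closed ball of radius $\eps$ about $H_{e_1}$. Since $\O\supset\inte Q$ and $\E\notin\U$, the resulting domain satisfies
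\begin{equation}\label{diagram}
\Sigma\subset\Phi_\O(\s)\subset\Pi_0\cup P\cup\Sigma,\qquad\Phi_\O(\U)\subset P\cup\Sigma,\qquad o\le\Phi_\O(\E)\le o+\gamma\one.
\end{equation}

{\it Step 3: the maximum.} Let $q\ge q_+$. By \eqref{plus}, $\psi_q<\psi_q(c^+)$ on $\Pi_0$. Thus $\psi_q<\psi_q(p^+(q))$ on $\Pi_0$, on $\overline{B^-}$, on $\overline{B^+}\setminus\{p^+(q)\}$, and consequently on $P$. Since $B^+\subset\Phi_\O(\s)$, we deduce from \eqref{diagram} that $\log M_q(\O)=\psi_q(p^+(q))$. This value is attained if and only if $p^+(q)\in\Sigma$, that is, if and only if $q\in S_+$.

Let now $q<q_+$, so that $q\in S_+$. For $p\in\Pi_1$ we have
\[\psi_q(p)-\psi_q(\Phi_\O(\E))\le q(b_2-o_2)-\gamma<0.\]
Therefore, on $\U$, the function $\log F_{q,\O}$ does not exceed the larger of $\psi_q(\Phi_\O(\E))$ and $\psi_q(p^+(q))$, and both of these are values which it takes on $\s$. On the compact set $\s\setminus\U$ it is continuous. Hence the maximum is attained, and $\Amax(\O)=S_+$.

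{\it Step 4: the minimum.} Let $q\le q_-$. For $p\in\Pi_0$, \eqref{minus} gives
\[\psi_q(p)-\psi_q(c^-)\ge X'-X-q(b_2+2-o_2)>0.\]
As in Step 3, $\log m_q(\O)=\psi_q(p^-(q))$, and this value is attained if and only if $q\in S_-$. If $q>q_-$, then $q\in S_-$, and for $p\in\Pi_1$
\[\psi_q(p)-\psi_q(\Phi_\O(\E))\ge q\gamma-(X-o_1)>0.\]
So on $\U$ the function $\log F_{q,\O}$ is at least the smaller of its two values $\psi_q(\Phi_\O(\E))$ and $\psi_q(p^-(q))$, and it is continuous on $\s\setminus\U$. Hence the minimum is attained, and $\Amin(\O)=S_-$.
\end{proof}

\section{The minimization problem on smooth domains}

By Theorem \ref{cont}, a domain without maximizers has an irregular boundary. This is not so for minimizers. Example 3.3 of \cite{BH} shows that the eigenvalue can jump when the direction of the longest chord is varied. We exploit such a jump, with a contact of fifth order at one end of the chord, which makes the variation of the eigenvalue dominate that of the torsion.

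\begin{teor}\label{smooth}
For every $\bar q>0$ there is a domain $\O\subset\R^2$, bounded by a $C^\infty$ Jordan curve, such that $m_q(\O)$ is not attained for any $q\in(0,\bar q]$.
\end{teor}

\begin{proof}
Let $T_0<2$ be the Euclidean torsion of a square of side $1/2$, and fix $L>14\,(2/T_0)^{\bar q/2}$. Take smooth functions $-1\le g<f\le1$ on $(0,L+1)$ such that $\{g(x)<y<f(x)\}$ is bounded by a $C^\infty$ Jordan curve, and:
\begin{itemize}
\item $g(4)=0$, and $g<0$ at all the other points;
\item $f(3)=0$, and $0<f(x)\le(L-x)^5$ at all the other points of $(0,L)$;
\item $f\ge1/2$ on $[1/2,1]$, and $f$ is decreasing on $[L,L+1)$.
\end{itemize}
Let $\eps>0$ be small, depending on $L$ and $\bar q$. Take a smooth $\kappa:\R\to[\eps,1]$ equal to $1$ on $(-\infty,1]$ and to $\eps$ on $[2,\infty)$, and define
\[\O=\{(x,y):\ 0<x<L+1,\ \kappa(x)g(x)<y<\kappa(x)f(x)\}.\]
This is the image of the previous domain under a diffeomorphism of the plane. It contains a square of side $1/2$, so $T_H(\O)\ge T_0$ on $\s$. By \eqref{slice}, for $\eps$ small,
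\[T_*:=T_{H_{e_1}}(\O)\le\tfrac1{12}\big(16+2\eps(L+1)^3\big)\le2.\]
For each $\delta>0$, the part of the line $y=\theta(x-7/2)$ over $[\delta,L-\delta]$ lies in $\O$ when $\theta>0$ is small. By \eqref{slice} and the continuity of the torsion, $m_q(\O)\le\pi^2L^{-2}T_*^q$. It is therefore enough to prove that
\begin{equation}\label{strict}
F_{q,\O}(H)>\pi^2L^{-2}T_*^q\qquad\text{for all }H\in\s\text{ and }0<q\le\bar q.
\end{equation}

Consider a chord of slope $\theta$, with equation $y=y(x)$, and let $h$ be the length of its projection on the $x$-axis. If the projection misses $3$ or $4$, then $h\le L-2$. Otherwise $y(3)<0<y(4)$, so $\theta>0$, and the points of the chord with $x\ge5$ satisfy $\theta<y(x)<(L-x)^5$. Hence
\begin{equation}\label{extent}
h\le L-2\quad\text{if }\theta=0,\qquad h\le L-\min\{2,|\theta|^{1/5}\}\quad\text{in all cases}.
\end{equation}

Fix $H\in\s$ and let $\alpha=H(e_2)$. If $\alpha=0$, then $H=H_{e_1}$ and \eqref{strict} follows from \eqref{extent}. If $\alpha>0$, choose $\omega,p\in K_H$ with $|\omega|=1$, $0\le\omega_2\le\alpha$ and $p_2=\alpha$.

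Suppose that $\alpha\ge\eps$. The vector $v=\frac34\omega+\frac14p\in K_H$ satisfies $|v|\ge1/2$ and $v_2\ge\eps/4$. A chord parallel to $v$ has length at most $3\le6|v|$ in $\{x\le2\}$, and at most $2\eps|v|/v_2\le8|v|$ in $\{x\ge2\}$. By \eqref{poinc} and the choice of $L$,
\[F_{q,\O}(H)\ge\pi^2\,14^{-2}\,T_0^q>\pi^2L^{-2}\,2^q,\]
which gives \eqref{strict}.

Suppose now that $0<\alpha<\eps$, and put $r=\sqrt\alpha$. The vector $v=(1-r)\omega+rp\in K_H$ satisfies $1-3r\le|v_1|\le1$ and $v_2\ge r^3$. By \eqref{extent} and \eqref{poinc},
\begin{equation}\label{lam}
\lambda_H(\O)\ge\frac{\pi^2(1-3r)^2}{(L-r^{3/5})^2}.
\end{equation}
To estimate the torsion, let $\O'=\{\kappa g<y<\kappa f-r\}$. For $u\in C_c^\infty(\O')$, the function $w(x,y)=\frac1r\int_0^ru(x,y-t)\,dt$ belongs to $C_c^\infty(\O)$, has the same integral as $u$, and satisfies
\[\|\partial_xw\|_2\le\|\partial_xu\|_2,\qquad\|\partial_yw\|_2\le\frac2r\|u\|_2\le\frac{L+1}r\|\partial_xu\|_2.\]
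Since $H(\xi)\le|\xi_1|+r^2|\xi_2|$, we get
\[T_H(\O)\ge\big(1+(L+1)r\big)^{-2}J_{e_1}(\O').\]

We compare $J_{e_1}(\O')$ with $T_*=J_{e_1}(\O)$ through the horizontal sections. For $y>0$ we have $\O'_y=\O_{y+r}$. So the sections with $y\ge-r$ contribute at most $2r(L+1)^3/12$ to the difference. For $y<0$ we have $\{\kappa f>y\}=(0,\beta(y))$, where $\beta$ is nonincreasing with values in $[L,L+1]$. For $y<-r$ it follows that $\O_y\subset(0,\beta(y))$ and $\O'_y=\O_y\cap(0,\beta(y+r))$, so these sections contribute at most
\[\frac{(L+1)^2}4\int_{-\infty}^{-r}\big(\beta(y)-\beta(y+r)\big)\,dy\le\frac{(L+1)^2}4\,r.\]
As $T_*\ge T_0$, we conclude that $T_H(\O)\ge(1-cr)T_*$, with $c$ depending only on $L$. Together with \eqref{lam}, this gives
\[\frac{F_{q,\O}(H)}{\pi^2L^{-2}T_*^q}\ge\frac{(1-3r)^2(1-cr)^{\bar q}}{(1-r^{3/5}/L)^2}.\]
If $\eps$ is small, the right-hand side is larger than $1$ for all $0<r<\sqrt\eps$. This proves \eqref{strict}.
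\end{proof}

Table \ref{summary} collects the conclusions of Theorems \ref{cont}, \ref{main} and \ref{smooth}.

\begin{table}[h!]
\begin{tabular}{|c|c|c|}
\hline
$\O$ & $\Amax(\O)$ & $\Amin(\O)$\\
\hline
strictly star-shaped & $(0,\infty)$ & $(0,\infty)$\\
\hline
continuous boundary & $(0,\infty)$ & may miss any $(0,\bar q]$ when $d=2$\\
\hline
arbitrary & any Suslin set with all small $q$ & any Suslin set with all large $q$\\
\hline
\end{tabular}
\medskip
\caption{Existence of optimal seminorms on bounded domains}\label{summary}
\end{table}

\section{Final remarks and questions}

\begin{itemize}
\item In the proof of Theorem \ref{main}, the only competitors are $\E$ and the seminorms $H_\omega$. Hence the same domain has the same sets $S_+$ and $S_-$ if $\s$ is replaced by any closed subset containing these seminorms. This applies to the class of quadratic seminorms studied in \cite{BH}.

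\item If $d=2$ and $S_+\ne(0,\infty)$, Theorem \ref{cont} shows that the complement of any bounded domain with $\Amax(\O)=S_+$ has uncountably many one-point components. The complicated topology of our examples is therefore unavoidable in the plane. We do not know whether there is a natural topological condition ensuring the existence of maximizers when $d\ge3$.

\item Theorem \ref{smooth} shows that the threshold in \cite[Theorem 4.2]{BH} is not uniformly bounded even among smooth simply connected planar domains. It does not describe all the sets $\Amin(\O)$ which occur for smooth $\O$. In particular, we do not know whether $\Amin(\O)$ has finitely many components when the boundary is real analytic.

\item The conditions in Theorem \ref{cont} are sufficient for continuity. A geometric characterization of the domains on which $H\mapsto\lambda_H(\O)$ is continuous remains to be found.
\end{itemize}

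\end{document}
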